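\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Unique Sink Orientations with Only Two Phases per Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Unique Sink Orientation (USO) of the $n$-cube, the edges of each dimension split into \emph{phases}, the minimal sets that can be reversed without destroying the USO property. Schurr showed that for $n>2$ there are at least $2n$ phases in total. We prove that this bound is tight for every $n\ge 420$. We construct a USO in which the only phases of each dimension are the set of all upwards edges and the set of all downwards edges, each of size $2^{n-2}$.

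For the cube tilings that correspond to USOs, Keller's conjecture predicted a phase consisting of a single edge. Measured by the size of the smallest phase, the conjecture therefore fails by the largest amount possible. Our USO also admits no modification of any kind inside a face of dimension less than $n/3-3$. The construction arranges lists of strings, defined by the extended Hamming code, in a pinwheel pattern.
\end{abstract}

\section{Introduction}

An orientation of the hypercube graph is a Unique Sink Orientation (USO) if each face of the cube has exactly one sink. Such orientations appeared in the work of Stickney and Watson on linear complementarity~\cite{SW78}, and Szab\'o and Welzl began their systematic study~\cite{SW01}. They also model linear programming~\cite{GS06}. Borzechowski, Doolittle and Weber~\cite{BDW22}, following a remark of Schurr~\cite{Sch04}, showed that $n$-dimensional USOs are the same objects as $4\Z^n$-periodic tilings of $\R^n$ by integer translates of a cube of side length~$2$.

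To enumerate or sample USOs, or to build hard inputs for algorithms, one needs to turn a given USO into another one. The basic operation for this purpose is due to Schurr~\cite{Sch04}. He partitioned the edges of each dimension into \emph{phases}, such that reversing a set of these edges gives a USO exactly if the set is a union of phases. Phase flips connect all USOs of the $n$-cube, and they define the standard Markov chain for sampling them. In this paper we ask how much freedom these flips are guaranteed to offer. How few phases can a USO have, and how large can its smallest phase be?

\paragraph{Known Bounds on Phases.}
The familiar USOs have many phases. If all edges point downwards, every edge is a phase on its own. A USO that is built recursively, by joining two facets with edges of a common direction, has at least $2^n-1$ phases. The general lower bound is far smaller: Schurr proved that there are at least $2n$ phases if $n>2$. Borzechowski and Weber~\cite{BW23} established several structural properties of phases. They note that beyond Schurr's bound, it is unknown how the phases of one dimension constrain the number and sizes of the phases of the others.

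The question about the smallest phase has a longer history. Keller~\cite{Kel30} conjectured that every cube tiling contains two cubes with a common facet. In a USO, such a pair is a phase with one edge. The conjecture was refuted by Lagarias and Shor~\cite{LS92}. It is false for $n\ge8$~\cite{Mac02} and true for $n\le7$~\cite{BHMN22}. Lagarias and Shor later constructed tilings without common faces of dimension above $n-\frac13\sqrt n$~\cite{LS94}. To our knowledge, it was open whether all phases of a large USO can contain a constant fraction of the edges of their dimension.

\paragraph{Results.}
We answer both questions exactly for all $n\ge420$. We construct an $n$-dimensional USO, the \emph{pinwheel USO}, which has two phases of $2^{n-2}$ edges in every dimension (Theorem~\ref{thm:main}). For these $n$, the minimum number of phases is thus $2n$, and the maximum size of the smallest phase is $2^{n-2}$. In the pinwheel USO, reversing one edge forces us to reverse every edge of that dimension which points the same way.

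We then show that this USO resists other operations too. It has no nontrivial hypervertex (Corollary~\ref{cor:hyper}). Every other USO differs from it at two vertices of distance at least $n/3-3$ (Theorem~\ref{thm:local}). Among $4\Z^n$-periodic tilings with real coordinates, its tiling has locally only $2n$ degrees of freedom, and $n$ of these are translations (Corollary~\ref{cor:slide}).

\paragraph{Discussion.}
Our theorem shows that in large dimensions, having only two phases in some dimensions does not force more or smaller phases in the remaining ones. It does not give a bound on the mixing rate of Schurr's Markov chain. The threshold $420$ comes from generous estimates, which we have not tried to optimize.

\paragraph{Remarks.}
The construction uses two older ideas. The first is the pairing of a code with a set of small diameter, as in Delsarte's code--anticode bound~\cite{Del73}. The second is to keep one quarter of a tiling and to retile the other three quarters. This mechanism underlies the counterexamples of Lagarias and Shor~\cite{LS92} and of Mackey~\cite{Mac02}. Degrees of freedom as in Corollary~\ref{cor:slide} have been studied for cube packings by Dutour Sikiri\'c and Itoh~\cite{DI10}, and for product bases of qubits by Lebl, Shakeel and Wallach~\cite{LSW16}.

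\paragraph{Paper Structure.}
Section~\ref{sec:background} recalls the description of USOs and phases by strings. Section~\ref{sec:construction} defines the pinwheel USO, and Section~\ref{sec:phases} determines its phases. Section~\ref{sec:operations} considers other ways of modifying it. Section~\ref{sec:open} lists open questions.

\section{Background}\label{sec:background}

\subsection{Unique Sink Orientations as Sets of Strings}

The cube $Q_n$ has vertex set $\{0,1\}^n$. An \emph{$i$-edge} joins two vertices that differ only in coordinate~$i$. It is oriented \emph{upwards} if it points to the endpoint whose $i$-th coordinate is $1$, and \emph{downwards} otherwise.

Given an orientation, we encode a vertex $x$ by the string $s\in\{0,1,2,3\}^n$ with $s_i=2x_i+y_i$. Here $y_i=1$ if the $i$-edge at $x$ points upwards, and $y_i=0$ otherwise. We call $x_i$ the \emph{position} and $y_i$ the \emph{direction} of $s$ in coordinate $i$.

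\begin{definition}
Two strings \emph{clash} in coordinate $i$ if their $i$-th digits differ by exactly $2$. Equivalently, they have the same direction and different positions in this coordinate.
\end{definition}

The next lemma is the Szab\'o--Welzl condition~\cite{SW01} in the form used in~\cite{BDW22}.

\begin{lemma}\label{lem:clique}
A set $K\subseteq\{0,1,2,3\}^n$ encodes a USO of $Q_n$ if and only if $|K|=2^n$ and any two distinct strings of $K$ clash in some coordinate. This is also equivalent to the cubes $s+[0,2)^n$, $s\in K$, tiling the torus $(\R/4\Z)^n$.
\end{lemma}

From now on we identify a USO with its set of strings.

\subsection{Phases}

An \emph{$i$-phase} of a USO is a minimal nonempty set of $i$-edges whose reversal gives a USO. We use Schurr's description of phases (see also~\cite[Section~2.4]{BW23}), translated to strings.

\begin{definition}
Two strings are \emph{$i$-linked} if they clash in coordinate $i$ and in no other coordinate.
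\end{definition}

\begin{lemma}\label{lem:linked}
The vertex sets of the $i$-phases of a USO $K$ are the connected components of the graph on $K$ that joins $i$-linked strings.
\end{lemma}
\begin{proof}
The endpoints of an $i$-edge are $i$-linked. Reversing a set of $i$-edges changes the $i$-th direction on the set $X$ of their endpoints, and nothing else. A pair of strings loses all its clashes exactly if it is $i$-linked and has one member in $X$ and one outside. By Lemma~\ref{lem:clique}, the result is therefore a USO exactly if $X$ is a union of components.
\end{proof}

In particular, all edges of a phase point the same way. If two strings of $K$ differ only in their $i$-th digit, then they form a component on their own: a third string that is $i$-linked to one of them would not clash with the other.

\begin{lemma}[{Schurr~\cite[Lemma~4.14]{Sch04}}]\label{lem:schurr}
For $n>2$, every USO of $Q_n$ has at least $2n$ phases in total.
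\end{lemma}

\subsection{The Extended Hamming Code}\label{sec:code}

We identify $\F^8$ with the set of subsets of $\{0,1,\dots,7\}$. Addition is symmetric difference, and $\ip pq$ is the parity of $|p\cap q|$. A set of size two is a \emph{pair}.

An \emph{extended Hamming code} $C\subseteq\F^8$ is a four-dimensional subspace consisting of the empty set, the full set, and $14$ sets of size four, called \emph{blocks}. Any two members of $C$ are orthogonal, and any three points lie in exactly one block~\cite{MS77}. Hence a pair lies in three blocks, which partition the other six points. We need the following consequences.
\begin{itemize}
\item[(C1)] For any three points, some block contains the first two but not the third. In particular, for every pair $g$, some block $\beta$ satisfies $\ip\beta g=1$.
\item[(C2)] The sums of two blocks span $C$. Indeed, $14$ vectors do not fit into a coset of a proper subspace of~$C$.
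\item[(C3)] The three blocks containing a pair $g$ span $\{q\in C:\ip qg=0\}$. Indeed, they are independent, and this space has dimension three by (C1).
\end{itemize}

\section{The Pinwheel Construction}\label{sec:construction}

Like the rewriting rules of~\cite{BDW22}, our construction replaces symbols by lists of strings. Our symbols are vectors of $\F^8$, and we rewrite a fixed set of $64$ words of length two.

\subsection{The Lists}

Picture a star with \emph{hub} $0$ and \emph{leaves} $1,\dots,7$. For $t\ge1$, let $c(t)$ be the leaf congruent to $t$ modulo~$7$, and let $g_t=\{0,c(t)\}$ be the \emph{spoke} of step $t$. The seven spokes form a basis of the sets of even size, and $\ip{g_s}{g_t}=1$ holds exactly if $g_s\ne g_t$.

Fix a length $k\ge7$. We write $e_1,\dots,e_k$ for the unit vectors of $\F^k$. For $x\in\F^k$ we put
\[
\sigma_t(x)=\sum_{s\le t}x_sg_s\qquad(0\le t\le k).
\]
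Let $C_k$ be an extended Hamming code whose three blocks through $g_k$ are
\begin{equation}\label{eq:blocks}
g_k\cup\{c(k-j),\,c(k-j-3)\},\qquad j=1,2,3.
\end{equation}
We obtain one from any extended Hamming code by permuting the points. This particular choice matters only in Section~\ref{sec:face}.

\begin{definition}
For $a\in\F^8$ and $x\in\F^k$, let $w(a,x)\in\{0,1,2,3\}^k$ be the string with position $x_t$ and direction $\ip{a+\sigma_{t-1}(x)}{g_t}$ in coordinate $t$. For $a$ of odd size, the \emph{list} of $a$ is
\[
S_k^{(a)}=\{w(a,x): a+\sigma_k(x)+\{0\}\in C_k\}.
\]
\end{definition}

\begin{example}
Let $a=\{4\}$, and let $x$ begin with $1,0,1$. Before the first three steps, the set $a+\sigma_{t-1}(x)$ equals $\{4\}$, $\{0,1,4\}$ and $\{0,1,4\}$. The first three directions are $0,1,1$, so $w(a,x)$ begins with $213$.
\end{example}

The map $\sigma_k$ is onto the sets of even size, among which $C_k$ has index $8$. The vectors $x$ that occur in one list therefore form a coset of
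\[
H_k=\{z\in\F^k:\sigma_k(z)\in C_k\},
\]
and every list has $2^{k-3}$ strings.

\subsection{Comparing Two Strings}

We compare strings by moving tokens on the star. A set $d\in\F^8$ is viewed as a configuration with one token on each of its points.

\begin{definition}
For $d\in\F^8$ and $z\in\F^k$, the \emph{walk $z$ from $d$} is the sequence of configurations $d_t=d+\sigma_t(z)$, $0\le t\le k$. It is \emph{complete} if $d_k\in C_k$. Its step $t$ is
\begin{itemize}
\item a \emph{rest} if $z_t=0$;
\item a \emph{slide} if $z_t=1$ and $\ip{d_{t-1}}{g_t}=1$, so that one token moves along $g_t$;
\item a \emph{clash} if $z_t=1$ and $\ip{d_{t-1}}{g_t}=0$, so that two tokens appear or disappear.
\end{itemize}
\end{definition}

We also consider walks on an interval $I$ of steps, given by vectors in $\F^I$. The following is immediate from the definitions.

\begin{observation}\label{obs:walk}
Suppose $x$ occurs in the list of $a$, and let $d$ have even size. Then $x+z$ occurs in the list of $a+d$ exactly if the walk $z$ from $d$ is complete. The strings $w(a,x)$ and $w(a+d,x+z)$ clash in coordinate $t$ exactly if step $t$ of this walk is a clash.
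\end{observation}

\begin{lemma}\label{lem:lists}
Distinct strings of the same list clash. If $|a+a'|=2$, then every string of $S_k^{(a)}$ clashes with every string of $S_k^{(a')}$.
\end{lemma}
\begin{proof}
In the first case, the walk starts without tokens, so its first step that is not a rest is a clash. In the second case, it starts with two tokens and ends with $0$, $4$ or $8$. Only clashes change the number of tokens.
\end{proof}

\subsection{The Pinwheel}

For $r\in\{0,1\}$, let
\[
A_r=\bigl\{\{r\},\{r+2\}\bigr\},\qquad
B_r=\bigl\{b_{r,j}:j\notin\{r,r+2\}\bigr\},\quad\text{where } b_{r,j}=\{r,r+2,j\}.
\]
Let $M=\{\{4\},\{5\},\{6\},\{7\}\}$. Each of the three families
\begin{equation}\label{eq:families}
A_0\cup A_1\cup M,\qquad A_0\cup B_0,\qquad A_1\cup B_1
\end{equation}
consists of eight sets, any two of which sum to a pair. By Lemmas~\ref{lem:clique} and~\ref{lem:lists}, the lists of each family form a $k$-dimensional USO. In the torus, the lists of $B_r$ thus cover the same region as those of $A_{1-r}\cup M$. This suggests the arrangement in Figure~\ref{fig:pinwheel}.

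\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.55]
\draw[thick] (0,2) rectangle (2,8); \node[rotate=90] at (1,5) {$A_0\times B_0$};
\draw[thick] (6,0) rectangle (8,6); \node[rotate=90] at (7,3) {$A_1\times B_1$};
\draw[thick] (2,6) rectangle (8,8); \node at (5,7) {$B_0\times A_1$};
\draw[thick] (0,0) rectangle (6,2); \node at (3,1) {$B_1\times A_0$};
\node at (4,4) {$M\times M$};
\node at (1,-0.6) {$A_0$}; \node at (4,-0.6) {$M$}; \node at (7,-0.6) {$A_1$};
\node at (-0.8,1) {$A_0$}; \node at (-0.8,4) {$M$}; \node at (-0.8,7) {$A_1$};
\end{tikzpicture}
\caption{The five pieces of the pinwheel $\Pi$.}\label{fig:pinwheel}
\end{figure}

\begin{definition}
Let
\[
\Pi=(M\times M)\cup(A_0\times B_0)\cup(A_1\times B_1)\cup(B_0\times A_1)\cup(B_1\times A_0).
\]
For $n\ge14$, put $k=\lfloor n/2\rfloor$ and $\ell=\lceil n/2\rceil$. The \emph{pinwheel USO} is
\[
K_n=\bigcup_{(a,b)\in\Pi}S_k^{(a)}\times S_\ell^{(b)}\subseteq\{0,1,2,3\}^n.
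\]
We say that the strings of $S_k^{(a)}\times S_\ell^{(b)}$ \emph{lie over} $(a,b)$.
\end{definition}

\begin{lemma}\label{lem:uso}
The set $K_n$ is a USO, and each of its strings lies over exactly one element of $\Pi$.
\end{lemma}
\begin{proof}
We claim that distinct $(a,b),(a',b')\in\Pi$ satisfy $|a+a'|=2$ or $|b+b'|=2$. It suffices to find a component in which they are distinct members of one family in~\eqref{eq:families}. Within one piece this is clear. The first component works
\begin{itemize}
\item between any two of $M\times M$, $A_0\times B_0$ and $A_1\times B_1$, and
\item between $A_r\times B_r$ and $B_r\times A_{1-r}$.
\end{itemize}
The second component works
\begin{itemize}
\item between any two of $M\times M$, $B_0\times A_1$ and $B_1\times A_0$, and
\item between $A_r\times B_r$ and $B_{1-r}\times A_r$.
\end{itemize}
This covers all ten pairs of pieces. By Lemma~\ref{lem:lists}, strings over different elements of $\Pi$ clash, and so do distinct strings over the same element. Since $|\Pi|=16+4\cdot12=64$, there are $64\cdot2^{k-3}\cdot2^{\ell-3}=2^n$ strings. Lemma~\ref{lem:clique} completes the proof.
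\end{proof}

\section{Phases of the Construction}\label{sec:phases}

\begin{theorem}[Two Phases per Dimension]\label{thm:main}
Let $n\ge420$ and $i\in[n]$. The USO $K_n$ has exactly two $i$-phases: the set of upwards $i$-edges and the set of downwards $i$-edges. Each has $2^{n-2}$ edges.
\end{theorem}

By Lemma~\ref{lem:schurr}, every USO of dimension $n>2$ has a dimension with at least two phases, and thus a phase with at most $2^{n-2}$ edges. The theorem therefore gives both extremal values.

\begin{corollary}
For $n\ge420$, the minimum number of phases of a USO of $Q_n$ is $2n$, and the maximum size of its smallest phase is $2^{n-2}$.
\end{corollary}

The proof of the theorem has two parts. We sort the strings by the element of $\Pi$ they lie over and by their $i$-th digit. A finite check on $\Pi$ shows that a phase meets every class that has its direction. We then show that a phase is invariant under a group acting transitively on each class. The generators of this group come from comparing two walks with the same start.

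\subsection{Walks Without Clashes}

\begin{lemma}\label{lem:route}
Within any $49$ consecutive steps, a walk can get from any configuration to any other configuration with the same number of tokens, without a clash.
\end{lemma}
\begin{proof}
Call a leaf \emph{wrong} if its occupancy differs from the target, and suppose some leaf is wrong. If the hub is occupied, then some wrong leaf is empty, since otherwise we would have more tokens than the target. Similarly, if the hub is empty, then some wrong leaf is occupied. In both cases we rest until the spoke of this leaf comes up, and correct the leaf by a slide. This takes at most seven steps and affects no other leaf. Once all seven leaves are correct, so is the hub.
\end{proof}

\begin{lemma}\label{lem:span}
Let $I$ be an interval of at least $105$ steps, with first spoke $g$ and last spoke $g'$. Let $p$ be a configuration with $\ip pg=1$. Let $\mathcal Q$ be a set of configurations with $|p|$ tokens, containing some $q$ with $\ip q{g'}=1$. Let $L$ be the span of the sums of two members of $\mathcal Q$.

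Then the sums $z+z'$, where $z$ and $z'$ are clash-free walks on $I$ from $p$ to $\mathcal Q$, span the space
\[
\Bigl\{z\in\F^I:\sum_{t\in I}z_tg_t\in L\Bigr\}.
\]
\end{lemma}
\begin{proof}
Every member of $\mathcal Q$ can be reached by Lemma~\ref{lem:route}. Thus the map $z\mapsto\sum_{t\in I}z_tg_t$ sends the span of the sums onto $L$. The seven spokes are independent, so the kernel of this map is spanned by the vectors $e_t+e_{t+7}$ with $t,t+7\in I$. It remains to obtain each such vector.

For this it suffices to find a clash-free walk from $p$ to $\mathcal Q$ that slides at step $t$ and rests at steps $t+1,\dots,t+7$. Postponing this slide to step $t+7$ gives a second such walk, and their sum is $e_t+e_{t+7}$. As $|I|\ge105$, the interval has at least $49$ steps after $t+7$ or at least $49$ steps before $t$.

Suppose the former. If $\ip p{g_t}=1$, rest until step $t$. Otherwise $g_t\neq g$, so $t$ is not the first step and $\ip{p+g}{g_t}=1$. In that case, slide at the first step and then rest until step $t$. Now slide at step $t$, rest seven times, and reach $\mathcal Q$ by Lemma~\ref{lem:route}.

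The latter case is the same argument backwards in time, starting from $q$ and ending at $p$.
\end{proof}

\subsection{Walks With One Clash}

Fix $i\in[k]$. Adding $z$ to $x$ changes the position and the direction of $w(a,x)$ in coordinate $i$ by
\[
\lambda_i(z)=\bigl(z_i,\ \ip{\sigma_{i-1}(z)}{g_i}\bigr).
\]
Let $H_{k,i}=\{z\in H_k:\lambda_i(z)=(0,0)\}$. For a pair $d$, let $W_i(d)$ be the set of complete walks from $d$ that have a clash at step $i$ and at no other step.

\begin{lemma}\label{lem:oneclash}
Let $k\ge210$ and $i\in[k]$.
\begin{itemize}
\item[(a)] We have $\lambda_i(H_k)=\F^2$ for $i\ge2$, and $\lambda_1(H_k)=\F\times\{0\}$.
\item[(b)] The set $W_i(d)$ is nonempty if $\ip d{g_i}=0$. It is also nonempty if $i\ge2$ and $\ip d{g_1}=1$.
\item[(c)] The space $H_{k,i}$ is spanned by the sums $z+z'$ with $z,z'\in W_i(d)$, where $d$ ranges over the pairs in $\{0,4,5,6,7\}$.
\end{itemize}
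\end{lemma}
\begin{proof}
Let $\Lambda$ be the span in (c). Two walks in $W_i(d)$ both end in $C_k$ and both clash at step $i$, so $\Lambda\subseteq H_{k,i}$. We call the steps before $i$ the \emph{prefix} and the steps after $i$ the \emph{suffix}. At least one of these has $105$ or more steps.

\medskip\noindent\textbf{Case 1: The suffix has at least $105$ steps.}
Consider a clash-free walk on the prefix from $d$ to a pair orthogonal to $g_i$. A clash at step $i$ leaves zero or four tokens. We can then rest, or reach a block by Lemma~\ref{lem:route}. So every such walk extends to a member of $W_i(d)$.

(a) The vector $e_i+e_{i+7}\in H_k$ has image $(1,0)$. For $i\ge2$, the vector $e_{i-1}+e_{i+6}\in H_k$ has image $(0,1)$. For $i=1$, the second component of $\lambda_i$ vanishes.

(b) If $\ip d{g_i}=0$, rest throughout the prefix. Now let $i\ge2$ and $\ip d{g_i}=\ip d{g_1}=1$. It suffices to slide once, at a step $t<i$ with $g_t\ne g_i$ and $\ip d{g_t}=1$. If $g_1\ne g_i$, take $t=1$. Otherwise $i\ge8$, and $d$ is $\{0,j\}$ or $\{1,j\}$ with $j\ge2$. Take $t\in\{2,\dots,7\}\setminus\{j\}$ or $t=j$, respectively.

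(c) The prefix of a vector in $H_{k,i}$ has an even number of ones at steps $t$ with $g_t\ne g_i$. It is therefore a sum of vectors of two kinds:
\[
e_s+e_t\quad(s,t<i,\ \ g_s,g_t\ne g_i)\qquad\text{and}\qquad e_s\quad(s<i,\ \ g_s=g_i).
\]
We show that both kinds are prefixes of vectors in $\Lambda$.

For the first kind, choose $m\in\{4,\dots,7\}\setminus\{c(s),c(t),c(i)\}$ and start from $\{0,m\}$. The walks $e_s$ and $e_t$ are clash-free and end in $\{c(s),m\}$ and $\{c(t),m\}$. Both pairs are orthogonal to $g_i$, so both walks extend to members of $W_i(\{0,m\})$.

For the second kind, choose $m\in\{4,\dots,7\}\setminus\{c(i)\}$. All spokes other than $g_i$ occur strictly between $s$ and $i$. Pick steps $t,t'$ in this range with $c(t)=m$ and $c(t')\notin\{m,c(i)\}$. From $\{0,m\}$, the walks $e_s+e_t$ and $e_{t'}$ are clash-free and end in $g_i$ and $\{c(t'),m\}$. This gives the prefix $e_s+e_t+e_{t'}$. Since $e_t+e_{t'}$ is of the first kind, we also obtain $e_s$.

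It remains to show that $\Lambda$ contains every vector of $H_k$ supported on the suffix. Choose a pair $d\subseteq\{4,\dots,7\}\setminus\{c(i),c(i+1)\}$. Rest throughout the prefix and clash at step $i$. The resulting configuration $p=d+g_i$ has four tokens, and $\ip p{g_{i+1}}=1$. Now apply Lemma~\ref{lem:span} to the suffix, with $\mathcal Q$ the set of blocks, using (C1) and (C2).

\medskip\noindent\textbf{Case 2: The prefix has at least $105$ steps.}
By Lemma~\ref{lem:route}, we can move from any pair $d$ to any other pair during the prefix. After a clash at step $i$, we can thus be at the empty configuration or at any four-element set containing $g_i$. Every clash-free walk on the suffix from such a configuration to $C_k$ therefore extends to a member of $W_i(d)$.

(a) The vector $e_{i-7}+e_i\in H_k$ has image $(1,0)$. By (C1) there is a block $\beta$ with $\ip\beta{g_i}=1$. The vector $z$ supported on the first seven steps with $\sigma_7(z)=\beta$ lies in $H_k$ and has image $(0,1)$.

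(b) For every $d$, we can use the suffix $0$ from the empty configuration.

(c) Fix $d=\{0,4\}$. Besides $0$, we find the following suffixes in $W_i(d)$ for each $t>i$.
\begin{itemize}
\item If $g_t\ne g_i$, choose a block $\beta$ containing $c(i)$ and $c(t)$ but not $0$. The four-element set $\beta+g_t$ contains $g_i$, and the clash-free walk $e_t$ takes it to $\beta$.
\item If $g_t=g_i$, choose a block $\beta$ containing $0$ and $c(i+1)$ but not $c(i)$. The four-element set $\beta+g_{i+1}+g_i$ contains $g_i$, and the clash-free walk $e_{i+1}+e_t$ takes it to $\beta$.
\end{itemize}
Hence every vector on the suffix is the suffix of a vector in $\Lambda$.

It remains to show that $\Lambda$ contains every vector $z\in H_{k,i}$ supported on the prefix. For such a vector, $\sigma_{i-1}(z)$ lies in $C_k$ and is orthogonal to $g_i$. Let $\mathcal Q$ consist of $g_i$ and the three pairs $\beta+g_i$, where $\beta$ is a block containing $g_i$. From each member of $\mathcal Q$, a clash at step $i$ followed by rests completes the walk. We have $\ip d{g_1}=1$ and $\ip{g_i}{g_{i-1}}=1$. Thus Lemma~\ref{lem:span} applies to the prefix, and by (C3) it gives all the required vectors.
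\end{proof}

\subsection{Neighbors in the Pinwheel}

Let $\Gamma$ be the graph on $\Pi$ in which $(a,b)$ and $(a',b')$ are adjacent if
\[
|a+a'|=2\qquad\text{and}\qquad|b+b'|\in\{0,4\}.
\]
The \emph{label} of this edge is $a+a'$. The edge is \emph{good} if $\ip{b+b'}{g_1}=1$, in which case $|b+b'|=4$.

For $y\in\{0,1\}$, let $\Pi_y=\{(a,b)\in\Pi:\ip a{g_1}=y\}$. The strings over $\Pi_y$ are those with direction $y$ in the first coordinate. Let $\Gamma_y$ be the subgraph induced by $\Pi_y$, and let $\Gamma_\times$ be the graph on $\Pi$ formed by the edges between $\Pi_0$ and $\Pi_1$.

\begin{lemma}\label{lem:graph}
We have $|\Pi_0|=|\Pi_1|=32$, and the following statements hold.
\begin{itemize}
\item[(a)] Each of $\Gamma_0$, $\Gamma_1$ and $\Gamma_\times$ is connected and has a good edge.
\item[(b)] Each of $\Gamma_0$ and $\Gamma_1$ contains a complete graph on four vertices whose labels are the six pairs in $\{4,5,6,7\}$.
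\item[(c)] The labels $\{0,4\},\dots,\{0,7\}$ occur in $\Gamma_\times$.
\end{itemize}
All of this remains true if the two components of every element of $\Pi$ are exchanged.
\end{lemma}
\begin{proof}
The first components in $\Pi_1$ are the sets $\{r\}$ and the sets $b_{r,j}$ with $j\ne1-r$. This gives $2\cdot6+2\cdot5\cdot2=32$ elements. The first components in $\Pi_0$ are the members of $M$, the sets $\{r+2\}$, and the sets $b_{r,1-r}$. We use four kinds of edges.
\begin{itemize}
\item[(E1)] Distinct elements of one piece with the same second component are adjacent.
\item[(E2)] $(a,b_{r,j})\in A_r\times B_r$ is adjacent to $(a',\{m\})\in M\times M$ if $j\ne m$.
\item[(E3)] $(a,b_{r,j})\in A_r\times B_r$ is adjacent to $(a',\{m\})\in B_r\times A_{1-r}$ if $j\ne m$.
\item[(E4)] $(\{0\},b_{0,4})$ is adjacent to $(\{1\},b_{1,4})$.
\end{itemize}

In $\Gamma_0$, the element $(\{r+2\},b_{r,1-r})$ is adjacent to all of $M\times M$ by (E2). Every other element with first component $\{r+2\}$ is adjacent to some element of $M\times M$. By (E3), the elements with first component $b_{r,1-r}$ are adjacent to $(\{r+2\},b_{r,4})$. So $\Gamma_0$ is connected.

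In $\Gamma_1$, the element $(\{r\},b_{r,4})$ is adjacent to all of $(B_r\times A_{1-r})\cap\Pi_1$ by (E3). Every other element with first component $\{r\}$ is adjacent to some element of this set. The two parts $r=0,1$ are joined by (E4). So $\Gamma_1$ is connected.

In $\Gamma_\times$, the edges (E2) connect $M\times M$ and the elements with first component $\{r\}$, as in $\Gamma_0$. The elements with first component $\{r+2\}$ are attached by (E1), then $(B_r\times A_{1-r})\cap\Pi_1$ by (E3), and finally the elements with first component $b_{r,1-r}$ by (E1). So $\Gamma_\times$ is connected.

The following edges are good and lie in $\Gamma_0$, $\Gamma_1$ and $\Gamma_\times$, respectively:
\[
(\{2\},b_{0,4})\sim(\{4\},\{5\}),\qquad
(\{0\},b_{0,4})\sim(b_{0,4},\{3\}),\qquad
(\{0\},b_{0,4})\sim(\{m\},\{5\}).
\]
Here $m\in\{4,\dots,7\}$ is arbitrary, which also proves (c). For (b), take the four elements $(\{m\},\{4\})$ and the four elements $(b_{0,m},\{1\})$, with $m\in\{4,\dots,7\}$.

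Exchanging the components of $\Pi$ gives the same set as applying the permutation $(0\,1)(2\,3)$ to all second components. This permutation preserves $|b+b'|$ and $\ip{b+b'}{g_1}$, which proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We have $k,\ell\ge210$, and we use nothing else about these lengths. By the last claim of Lemma~\ref{lem:graph}, we may thus assume that $i\le k$. Fix a direction $y$, and let $X$ be the vertex set of an $i$-phase with this direction. We show that $X$ contains every string with direction $y$ in coordinate $i$.

Put $\Pi^*=\Pi$ if $i\ge2$, and $\Pi^*=\Pi_y$ if $i=1$. For $(a,b)\in\Pi^*$ and $\varepsilon\in\{0,1\}$, the \emph{class} $(a,b,\varepsilon)$ consists of the strings over $(a,b)$ with position $\varepsilon$ and direction $y$ in coordinate $i$. By Lemma~\ref{lem:oneclash}(a), all classes are nonempty. They partition the strings with direction $y$.

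\paragraph{Step 1: The phase meets every class.}
Call an edge of $\Gamma$ inside $\Pi^*$ \emph{usable} if its label $d$ satisfies $W_i(d)\ne\emptyset$. Consider a usable edge from $(a,b)$ to $(a',b')$. Choose $z\in W_i(a+a')$, and choose a complete clash-free walk $z'\in\F^\ell$ from $b+b'$. The latter exists by Lemma~\ref{lem:route}, because $b+b'$ has zero or four tokens. By Observation~\ref{obs:walk}, every string $(w(a,x),w(b,x'))$ over $(a,b)$ is $i$-linked to the string
\begin{equation}\label{eq:neighbor}
\bigl(w(a',x+z),\ w(b',x'+z')\bigr)\in K_n.
\end{equation}
So if $X$ meets the class $(a,b,\varepsilon)$, it also meets $(a',b',1-\varepsilon)$.

The usable edges form a connected, non-bipartite graph on $\Pi^*$. For $i=1$, all edges of $\Gamma_y$ are usable by Lemma~\ref{lem:oneclash}(b), and $\Gamma_y$ is connected and contains a triangle. For $i\ge2$, all edges of the connected bipartite graph $\Gamma_\times$ are usable. In addition, Lemma~\ref{lem:graph}(b) gives an edge inside $\Pi_0$ whose label is disjoint from $g_i$. This edge is usable and closes an odd cycle.

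We can therefore travel between any two elements of $\Pi^*$ along an even number of usable edges, and also along an odd number. Hence $X$ meets every class.

\paragraph{Step 2: The phase is a union of classes.}
The group $H_k\times H_\ell$ acts on $K_n$ by
\[
(h,h'):\ \bigl(w(a,x),w(b,x')\bigr)\mapsto\bigl(w(a,x+h),w(b,x'+h')\bigr).
\]
This is well defined by Lemma~\ref{lem:uso}. By Observation~\ref{obs:walk}, the action preserves the set of coordinates in which two strings clash, so it permutes the $i$-phases. Let $G$ be the stabilizer of $X$. Any group element that maps one string of $X$ into $X$ belongs to $G$.

Consider a usable edge from $(a,b)$ to $(a',b')$. By Step~1, $X$ contains a string over $(a,b)$. It then contains the string~\eqref{eq:neighbor} for all choices of $z$ and $z'$. Comparing two choices $(z,z')$ and $(\tilde z,\tilde z')$ shows that
\[
(z+\tilde z,\ z'+\tilde z')\in G.
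\]

First keep $z'$ fixed. Every pair $d\subseteq\{0,4,5,6,7\}$ with $W_i(d)\neq\emptyset$ is the label of a usable edge. This follows from Lemma~\ref{lem:graph}(b) and (c), since $W_1(\{0,m\})=\emptyset$ for $m\ge4$. Lemma~\ref{lem:oneclash}(c) now gives $H_{k,i}\times\{0\}\subseteq G$.

Next keep $z$ fixed, and take a good usable edge, which exists by Lemma~\ref{lem:graph}(a). Apply Lemma~\ref{lem:span} with $I=[\ell]$, with $p=b+b'$, and with $\mathcal Q$ the blocks of $C_\ell$. By (C1) and (C2), we get $\{0\}\times H_\ell\subseteq G$.

Thus $G$ contains $H_{k,i}\times H_\ell$, which acts transitively on every class. Together with Step~1, this shows that $X$ is the union of all classes.

\paragraph{Step 3: Sizes.}
For $i\ge2$, half of the strings of every list have direction $y$ in coordinate $i$, by Lemma~\ref{lem:oneclash}(a). For $i=1$, we have $|\Pi_y|=|\Pi|/2$. So each direction occurs at $2^{n-1}$ vertices, that is, on $2^{n-2}$ edges. \qed

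\section{Relationship with Other Operations}\label{sec:operations}

\subsection{Hypervertices and Products}

A face is a \emph{hypervertex} if, for each dimension leaving it, all incident edges of that dimension point the same way. Schurr and Szab\'o~\cite{SS04} showed that the orientation of a hypervertex can be replaced by any USO of the same dimension. Their product construction builds a USO out of hypervertices.

\begin{corollary}\label{cor:hyper}
For $n\ge420$, the only hypervertices of $K_n$ are the vertices and the whole cube. In particular, $K_n$ is not a nontrivial product.
\end{corollary}
\begin{proof}
Suppose a proper face is a hypervertex and contains $i$-edges. Reversing all $i$-edges of this face gives a USO of the face, and hence of the cube. These edges are therefore a union of phases. By Theorem~\ref{thm:main}, the face has at least $2^{n-1}$ vertices, so it is a facet. Then all edges of the one dimension leaving it point the same way, which contradicts Theorem~\ref{thm:main}.
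\end{proof}

\subsection{Modifications Inside a Face}\label{sec:face}

A modification may reverse edges of several dimensions at once. We show that it still cannot stay inside a small face.

\begin{theorem}\label{thm:local}
Let $n\ge420$, and let $K'\ne K_n$ be a USO of $Q_n$. Then there are two vertices of Hamming distance at least $n/3-3$ at each of which $K'$ and $K_n$ differ.
\end{theorem}

\begin{lemma}\label{lem:far}
Suppose two strings from lists of length $k\ge210$ have the same direction in every coordinate. Then either they agree outside the first coordinate, or they differ in at least $2\lfloor(k-2)/3\rfloor$ coordinates.
\end{lemma}
\begin{proof}
Let $z$ be the complete walk comparing the two strings, with configurations $d_t$. Let $h_t$ be the occupancy of the hub in $d_t$, so that $z_t=h_{t-1}+h_t$. Equal directions mean that $\ip{d_{t-1}}{g_t}=0$ for all $t$. Thus the leaf $c(t)$ has occupancy $h_{t-1}$ before step $t$ and $h_t$ after it. It is not touched again until step $t+7$, so $h_t=h_{t+6}$ for $1\le t\le k-7$.

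The final configuration $d_k\in C_k$ is orthogonal to the blocks~\eqref{eq:blocks}. This gives $h_{k-j}=h_{k-j-3}$ for $j=1,2,3$. Hence the sequence $h_1,\dots,h_{k-1}$ has period three.

If this sequence is not constant, then two out of any three consecutive entries of $z_2,\dots,z_{k-1}$ are ones. If it is constant, then these entries vanish, and $d_{k-1}$ is empty or full. In the latter case, $d_{k-1}$ and $d_k$ both lie in $C_k$, which forces $z_k=0$.
\end{proof}

The remaining step is a parity argument of the kind used in rigidity results for cube tilings; compare~\cite{KP06}.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Choose $u\in K'\setminus K_n$, and let $P$ be the set of strings of $K_n$ that do not clash with $u$. No string of $P$ belongs to $K'$.

The tile of $u$ consists of $2^n$ unit cells, which we identify with $\{0,1\}^n$. The tiles of $P$ partition it into subcubes. The subcube of $s\in P$ fixes exactly the set $J(s)$ of coordinates in which $s$ and $u$ have different directions. Outside $J(s)$, the strings $s$ and $u$ agree. In particular, $J(s)\ne\emptyset$.

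Choose $s\in P$ such that $J=J(s)$ is maximal under inclusion. Let $Z$ be a subcube of cells whose free coordinates are $J$. The tile of $s$ contains exactly one cell of $Z$, and so does the tile of any $s'\in P$ with $J(s')=J$. Every other tile contains equally many even and odd cells of $Z$. As $Z$ itself has equally many even and odd cells, there is some $s'\in P$ with $J(s')=J$ whose cell has the opposite parity to that of $s$.

The strings $s$ and $s'$ have the same directions and differ in an odd number of positions. They cannot differ in just one, since $K_n$ has no phase with a single edge. So they differ in at least three positions. By Lemma~\ref{lem:far}, applied to both halves, they differ in at least $2\lfloor(k-2)/3\rfloor\ge n/3-3$ positions.
\end{proof}

\subsection{Sliding the Tiles}

Finally, we allow the tiles to have real coordinates.

\begin{corollary}\label{cor:slide}
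Let $n\ge420$. Move each tile $s+[0,2)^n$, $s\in K_n$, by a vector $v(s)\in(-\frac12,\frac12)^n$. The result is a tiling of $(\R/4\Z)^n$ if and only if, for every $i$, the number $v(s)_i$ depends only on the direction of $s$ in coordinate $i$.
\end{corollary}
\begin{proof}
By volume, the tiles form a tiling exactly if they are pairwise disjoint. Two tiles are disjoint exactly if their corners differ by $2$ modulo $4$ in some coordinate. Each difference changes by less than $1$, so this can only happen in a coordinate in which the two strings clash.

In a tiling, $i$-linked strings must therefore have the same displacement in coordinate $i$, and the condition follows from Theorem~\ref{thm:main}. Conversely, the condition preserves every clash, because clashing digits have the same direction.
\end{proof}

\section{Open Questions}\label{sec:open}

\paragraph{Small Dimensions.}
What is the smallest $n\geq 3$ for which some USO has two phases of equal size in every dimension? Such a USO is a counterexample to Keller's conjecture, so the answer lies between $8$ and $420$.

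\paragraph{Isolated USOs.}
The pinwheel USO can be modified inside a face of dimension $\ell$. To do so, fix a first half from a list of $A_0$, and replace the second halves from the lists of $B_0$ by those from the lists of $A_1\cup M$. Are there arbitrarily large USOs that differ from every other USO at a constant fraction of the vertices?

\paragraph{Restricted Classes.}
The USOs arising from linear programs and linear complementarity problems have additional structure. Do they always have exponentially many phases? The same question can be asked for acyclic USOs.

\begin{thebibliography}{99}

\bibitem{BDW22} M.~Borzechowski, J.~Doolittle, and S.~Weber. A universal construction for unique sink orientations. arXiv:2211.06072, 2022.

\bibitem{BW23} M.~Borzechowski and S.~Weber. On phases of unique sink orientations. arXiv:2310.00064, 2023.

\bibitem{BHMN22} J.~Brakensiek, M.~Heule, J.~Mackey, and D.~Narv\'aez. The resolution of Keller's conjecture. \emph{Journal of Automated Reasoning}, 66(3):277--300, 2022.

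\bibitem{Del73} P.~Delsarte. An algebraic approach to the association schemes of coding theory. \emph{Philips Research Reports Supplements}, 10, 1973.

\bibitem{DI10} M.~Dutour Sikiri\'c and Y.~Itoh. Combinatorial cube packings in the cube and the torus. \emph{European Journal of Combinatorics}, 31, 2010.

\bibitem{GS06} B.~G\"artner and I.~Schurr. Linear programming and unique sink orientations. In \emph{Proc.\ 17th SODA}, pages 749--757, 2006.

\bibitem{Kel30} O.-H.~Keller. \"Uber die l\"uckenlose Erf\"ullung des Raumes mit W\"urfeln. \emph{Journal f\"ur die reine und angewandte Mathematik}, 163:231--248, 1930.

\bibitem{KP06} A.~P.~Kisielewicz and K.~Przes{\l}awski. Polyboxes, cube tilings and rigidity. arXiv:math/0609132, 2006.

\bibitem{LS92} J.~C.~Lagarias and P.~W.~Shor. Keller's cube-tiling conjecture is false in high dimensions. \emph{Bulletin of the American Mathematical Society}, 27(2):279--283, 1992.

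\bibitem{LS94} J.~C.~Lagarias and P.~W.~Shor. Cube-tilings of $\R^n$ and nonlinear codes. \emph{Discrete \& Computational Geometry}, 11:359--391, 1994.

\bibitem{LSW16} J.~Lebl, A.~Shakeel, and N.~Wallach. Local distinguishability of generic unentangled orthonormal bases. \emph{Physical Review A}, 93, 2016.

\bibitem{Mac02} J.~Mackey. A cube tiling of dimension eight with no facesharing. \emph{Discrete \& Computational Geometry}, 28(2):275--279, 2002.

\bibitem{MS77} F.~J.~MacWilliams and N.~J.~A.~Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{Sch04} I.~Schurr. \emph{Unique Sink Orientations of Cubes}. PhD thesis, ETH Z\"urich, 2004.

\bibitem{SS04} I.~Schurr and T.~Szab\'o. Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes. \emph{Discrete \& Computational Geometry}, 31(4):627--642, 2004.

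\bibitem{SW78} A.~Stickney and L.~Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. \emph{Mathematics of Operations Research}, 3(4):322--333, 1978.

\bibitem{SW01} T.~Szab\'o and E.~Welzl. Unique sink orientations of cubes. In \emph{Proc.\ 42nd FOCS}, pages 547--555, 2001.

\end{thebibliography}

\end{document}
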